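\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathbb I}
\newcommand{\cD}{\mathcal D}
\newcommand{\cN}{\mathcal N}
\newcommand{\Xv}{X_{\rm val}}
\newcommand{\yv}{y_{\rm val}}
\newcommand{\soft}{\operatorname{soft}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\tower}{\operatorname{Tower}}
\newenvironment{sketch}{\noindent\emph{Proof Sketch.}}{\hfill$\square$\medskip}
\title{\bf Tuning the ElasticNet on subsamples has\\ tower-type sample complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Regularization coefficients are routinely tuned on part of the data and then used on all of it. Known guarantees for tuning the ElasticNet across instances assume that the tuner sees complete instances. We study a tuner that sees a random fraction $q$ of each instance, when the conditioning, aspect ratio and residual moments of the instances are bounded by a number $K$. For $q=1$, $O(K\log K)$ instances give constant accuracy. We show that for every fixed $q<1$, the number of instances required is a tower of exponentials of height $\Omega(\log^{1/3}K)$. We also show that for every $q>0$ a tower of height $O(K\log K)$ suffices, whatever the dimension and size of the instances. In particular, one large regular dataset can be tuned from a vanishing fraction of its examples. The upper bound rests on a structural result: a subsample can exactly simulate a Gaussian observation of a slightly perturbed ElasticNet iteration on the full data. Finally, for $m$ i.i.d.\ examples from an arbitrary bounded distribution, withholding any fixed fraction of the data raises the number of instances needed from $O(\log m)$ to $\exp(m^{\Omega(1)})$.
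\end{abstract}

\section{Introduction}
The ElasticNet \cite{ZH05} combines the penalties of Ridge regression and the LASSO. On a dataset $(X,y)\in\R^{m\times p}\times\R^m$ it returns
\begin{equation}\label{eq:en}
\hat\beta_\lambda=\arg\min_{\beta\in\R^p}\ \|y-X\beta\|_2^2+\lambda_1\|\beta\|_1+\lambda_2\|\beta\|_2^2 .
\end{equation}
The quality of the fit depends on the coefficients $\lambda=(\lambda_1,\lambda_2)$. Balcan, Khodak, Sharma and Talwalkar \cite{BKST22} showed that near-optimal coefficients can be learned from polynomially many problem instances, without strong distributional assumptions. By treating random splits as instances, they also bounded how many rounds of cross-validation are enough.

Their guarantee concerns fits of the same size as those seen during tuning. In practice the final fit is usually larger. Cross-validation ends by refitting on all the data, pilot studies precede larger ones, and multi-fidelity tuners compare configurations on small subsamples \cite{KFB17,LJD18}. Since the best amount of regularization depends on the amount of data, the tuner has to extrapolate.

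In this work we ask how many \emph{subsampled} instances are needed to tune the ElasticNet for the \emph{complete} ones. The tuner may be any function of the subsamples. For classical extrapolation problems, such as predicting unseen species, the cost is a single exponential in the extrapolation ratio \cite{OSW16}. For the ElasticNet it turns out to exceed every fixed number of exponentials. Our contributions are as follows.
\begin{itemize}
\item We give a structural result (Theorem \ref{thm:sim}). A Gaussian observation of one ElasticNet iterate, together with a small fraction of the examples, yields an exact Gaussian observation of a slightly perturbed next iterate.
\item We deduce that the whole validation loss surface of $K$-regular instances (Definition \ref{def:reg}) can be estimated from any fraction $q>0$ of the data. It suffices that the total number of examples exceeds a tower of height $O(K\log K)$ in $1/q$ (Theorem \ref{thm:upper}). A single dataset is allowed.
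\item We prove that a tower is necessary. For every fixed $q<1$, constant accuracy needs a tower of height $\Omega(\log^{1/3}K)$ (Theorem \ref{thm:lower}), against $O(K\log K)$ instances at $q=1$.
\item We extend the lower bound to instances whose training and validation examples are i.i.d.\ from one bounded distribution. Without regularity, every $q<1$ requires $\exp(m^{\Omega(1)})$ instances (Theorem \ref{thm:iid}).
\end{itemize}
We add two remarks on these results. First, the lower bounds are information-theoretic, so they apply to every rule for rescaling $\lambda$ and every method of learning-curve extrapolation. Second, they hold on the box $\lambda\in[1,2]^2$, where \eqref{eq:en} is strongly convex and the loss is Lipschitz in $\lambda$. The obstacle is therefore different from the exponential number of pieces that drives the pseudo-dimension bounds.

\medskip\noindent{\bf Key challenges and insights.} Extrapolation usually approximates the target by a low-degree polynomial in the data. The ElasticNet alternates soft-thresholding with linear maps that involve unseen examples, and the errors of successive polynomial approximations are hard to control. We instead maintain an observation of the current iterate whose noise is huge but exactly Gaussian. Such an observation survives a bounded nonlinearity if we allow a tiny perturbation, at the cost of one exponential in the noise level. The unseen examples then contribute only Gaussian noise, which we can generate ourselves. The lower bound shows that these exponentials are real. We build a secret sharing scheme that one layer of soft-thresholding decodes, and that turns a leakage probability $\pi$ into roughly $\exp(-1/\pi)$. Iterating it gives the tower.

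\subsection{Related work}
The pseudo-dimension bound of \cite{BKST22} was improved to a tight $\Theta(p)$ in \cite{BNS23}. Later work gives distribution-dependent bounds \cite{BGS25}, general bounds for several hyperparameters \cite{LNN26}, and computational hardness \cite{Sha26}. In all of these the tuner sees complete instances. The closest formulation to ours is \emph{size generalization}, which Chatziafratis, Karmarkar, Li and Vitercik \cite{CKLV24} introduced for clustering and max-cut. They compare an algorithm's performance on a subsample with its performance on the full instance. Transfer across network width is studied in \cite{WBG26}.

Estimating a quantity from too few samples to learn the underlying object is well studied for discrete distributions, where logarithmic savings are optimal \cite{VV11,OSW16,WY19}. Kong and Valiant \cite{KV18} estimate the loss of the best linear predictor from sublinearly many examples, under structural assumptions on the features. We know of no earlier bounds of this kind for the ElasticNet, and of no tower-type bounds for hyperparameter tuning.

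Several of our ingredients are borrowed. The upper bound uses deconvolution kernels \cite{SC90}, together with Gaussian splitting and signed kernels from reductions between statistical models \cite{BBH18,LBP24}. The tower uses lattice distributions whose characteristic functions agree near zero \cite{Fel71,MR07}, the detection threshold for one spike \cite{IS03}, and geometric weights that turn a layered energy into a feedforward network \cite{XS03}. The i.i.d.\ bound uses secret sharing from random codes \cite{CCG07}, small-range distributions \cite{Zha12}, and the dual polynomial for OR \cite{Spa08}.

\section{Preliminaries and a Key Structural Result}
An instance $P=(X,y,\Xv,\yv)$ has $m$ training examples and $m'$ validation examples. Its loss is $\ell(\lambda,P)=\|\yv-\Xv\hat\beta_\lambda\|^2/m'$, where $\lambda$ ranges over $\Lambda=[1,2]^2$. For a distribution $\cD$ over instances, let $L_\cD(\lambda)=\E_{P\sim\cD}\,\ell(\lambda,P)$. Unmarked norms are Euclidean or spectral, and $Z$ denotes a standard Gaussian vector. We write $\clip_\theta$ for projection onto $[-\theta,\theta]$ and $\soft_\theta(a)=a-\clip_\theta(a)$, both acting coordinatewise. The $h$-fold exponential is $\exp^{(h)}$, and $\tower(h)=\exp^{(h)}(1)$.

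\emph{Subsampled setting.} A \emph{$q$-subsample} of $P$ keeps each example independently with probability $q$. A tuner knows $m$, $q$ and the class of instances. It receives $q$-subsamples of $N$ independent draws from $\cD$, and outputs $\hat\lambda\in\Lambda$. It is \emph{$\epsilon$-accurate} if, for every $\cD$ on the class, $L_\cD(\hat\lambda)\le\min_\Lambda L_\cD+\epsilon$ with probability at least $2/3$. Our lower bounds use the two-point method. Suppose that no $\lambda$ is $\epsilon$-optimal for both $\cD_0$ and $\cD_1$, and that their subsamples are within total variation distance $\vartheta$. Then an $\epsilon$-accurate tuner needs $N\ge1/(3\vartheta)$.

\begin{definition}[Regular instances]\label{def:reg}
Let $K\ge2$. An instance with $m'=m$ is \emph{$K$-regular} if $p\le Km$, $\|X\|^2\le K$, $\|\Xv\|^2\le K$, $\|y\|^2\le Km$, and for all $\lambda\in\Lambda$,
\[\|y-X\hat\beta_\lambda\|_4^4\le Km,\qquad\|\yv-\Xv\hat\beta_\lambda\|_4^4\le Km.\]
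\end{definition}
\noindent This is the usual proportional regime. For example, a centered Gaussian linear model with $p=O(m)$, feature covariance of norm $O(1/m)$ and bounded label variance is $O(1)$-regular with high probability.

Comparison with $\beta=0$ and strong convexity give, for any instance,
\begin{equation}\label{eq:lip}
\|\hat\beta_\lambda\|\le\|y\|,\qquad\|\hat\beta_\lambda-\hat\beta_{\lambda'}\|\le(\sqrt p+\|y\|)\,\|\lambda-\lambda'\|.
\end{equation}
So the loss of a $K$-regular instance is at most $\sqrt K$ and is $K^{O(1)}$-Lipschitz. By Hoeffding's inequality on a grid, $O(K\epsilon^{-2}\log(K/\epsilon))$ instances suffice when $q=1$.

\subsection{Simulating the full data from a subsample}
We use two noise variables. The first, $\zeta$, has an even density $g(x)\le Ce^{-c\sqrt{|x|}}$ whose Fourier transform $\hat g$ is smooth and supported in $[-1,1]$ (see Appendix \ref{app:kernel}). The second, $\xi$, has density $\frac2\pi(1+x^2)^{-2}$, so $\E\xi^2=1$. For a function $\phi$ and $\eta\in(0,1]$, define the random perturbation
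\[\tilde\phi(u)=\phi(u+\eta\zeta)+\eta\xi .\]
On vectors it acts coordinatewise with independent noise. If $\phi$ is 1-Lipschitz, then $\E(\tilde\phi(u)-\phi(u))^2=O(\eta^2)$.

\begin{definition}
A random map $\Psi$ is \emph{$(T,T')$-simulable} by a procedure if, for every $u$, the procedure turns a draw from $\cN(u,T^2I)$ into a vector distributed as $\Psi(u)+T'Z$, with $Z$ independent of $\Psi(u)$. The procedure does not know $u$.
\end{definition}
\noindent Simulations compose. A known matrix $A$ with $\|A\|\le a$ is $(T,aT)$-simulable: apply $A$ and add Gaussian noise of covariance $T^2(a^2I-AA^\top)$. Sums of simulable maps are simulable, because a draw $\hat u\sim\cN(u,T^2I)$ splits into the two independent draws $\hat u\pm TZ\sim\cN(u,2T^2I)$. The next lemma handles nonlinear maps. Its proof is in Appendix \ref{app:kernel}.

\begin{lemma}\label{lem:kernel}
Let $T,B\ge1$ and $\eta,q\in(0,1]$, and let $\phi:\R\to[-B,B]$ be measurable. Let $T'\ge(B/q)^2\exp(C_0T^2/\eta^2)$, where $C_0$ is an absolute constant. There is a Markov kernel $Q$ such that for all $u\in\R$ and $\hat u\sim\cN(u,T^2)$,
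\[q\cdot{\rm Law}(Q(\hat u))+(1-q)\cdot\cN(0,T'^2)={\rm Law}(\tilde\phi(u)+T'Z).\]
\end{lemma}

\begin{theorem}\label{thm:sim}
Let $T,B,\eta,q,\phi$ be as in Lemma \ref{lem:kernel}, let $K\ge1$, and put $T'=(B/q)^2\exp(C_0KT^2/\eta^2)$. The map $\tilde\phi$ is $(T,T')$-simulable. Moreover, for every dataset $(X,y)$ with $\|X\|^2\le K$, the map
\[u\mapsto X^\top\tilde\phi(Xu-y)\]
is $(T,\sqrt KT')$-simulable by a procedure that sees only a fresh $q$-subsample of $(X,y)$.
\end{theorem}
\begin{proof}
The first claim is Lemma \ref{lem:kernel} with $q=1$, applied to each coordinate.

For the second, let $S$ be the set of sampled rows. Since $\|X_S\|^2\le K$, we can generate independent variables with laws $\cN(x_i^\top u-y_i,KT^2)$ for $i\in S$. Apply the kernel of Lemma \ref{lem:kernel}, with $\sqrt KT$ in place of $T$, to each of them. Call the results $Y_i$, and output
\[X_S^\top Y_S+\cN\big(0,\,T'^2(KI-X_S^\top X_S)\big).\]
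For the analysis, draw independent $Y_i\sim\cN(0,T'^2)$ for $i\notin S$. These contribute a Gaussian vector of covariance $T'^2(X^\top X-X_S^\top X_S)$ to $X^\top Y$. Hence, given $S$ and $Y_S$, the output has the same law as
\[X^\top Y+\cN\big(0,\,T'^2(KI-X^\top X)\big).\]
Now average over $S$. The $Y_i$, $i\in[m]$, are independent, and by Lemma \ref{lem:kernel} the vector $Y$ is distributed as $\tilde\phi(Xu-y)+T'Z$. The two Gaussian terms sum to $\cN(0,KT'^2I)$.
\end{proof}

\section{Learning to Regularize the ElasticNet from Subsamples}\label{sec:main}
\subsection{Upper bound}
We first estimate the average loss surface of the given instances. To simplify the statement, $K$ also controls accuracy and confidence.

\begin{theorem}\label{thm:upper}
For every $K\ge2$ there are $h=O(K\log K)$ and an algorithm with the following guarantee. Let $q\in(0,1]$, and let $P_1,\dots,P_N$ be any $K$-regular instances of size $m$, with $Nm\ge\exp^{(h)}(1/q)$. From their $q$-subsamples the algorithm computes $\hat L$ such that, with probability at least $1-1/K$,
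\[\sup_{\lambda\in\Lambda}\Big|\hat L(\lambda)-\frac1N\sum_{j=1}^N\ell(\lambda,P_j)\Big|\le\frac1K .\]
\end{theorem}
\begin{proof}
Fix $\lambda$ and one instance, and write $\beta=\hat\beta_\lambda$. Let $L=K+2$, $B=1/\eta=K^{C}$ and $h_0=\lceil2CL\ln K\rceil$, for a large constant $C$.

\emph{The iteration.} Consider the proximal gradient map of the Huber loss,
\[G(u)=\soft_{\lambda_1/(2L)}\Big(u-\tfrac1L\big(\lambda_2u+X^\top\clip_B(Xu-y)\big)\Big).\]
The expression in the inner parentheses is the gradient of a 1-strongly convex, $L$-smooth function, so $G$ is a $(1-1/L)$-contraction. Without $\clip_B$, the point $\beta$ would be fixed. Since $(|a|-B)_+\le a^2/B$, regularity gives $\|G(\beta)-\beta\|\le\sqrt m/B$.

Write $\soft$ as the identity minus a clip, and replace both clips in $G$ by their perturbations. This changes each step by $O(\eta\sqrt{Km})$ in root mean square. Let $u$ be the result of $h_0$ perturbed steps from zero. Then
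\begin{equation}\label{eq:iter}
(\E\|u-\beta\|^2)^{1/2}\le e^{-h_0/L}\sqrt{Km}+O(L\eta\sqrt{Km})=O(K^{2-C}\sqrt m).
\end{equation}

\emph{Simulation.} The union of $h_0$ independent $(q/h_0)$-subsamples has rate at most $q$, so we can generate them from one $q$-subsample. Start from $\cN(0,T_0^2I)$ with $T_0=h_0/q$. By Theorem \ref{thm:sim}, each perturbed step is simulable from one of these subsamples, at the cost of $O(1)$ exponentials in the noise level. We thus obtain a draw of $u+TZ$, where $T\le\exp^{(O(h_0))}(1/q)$.

\emph{Estimation.} Let $r=\Xv u-\yv$, $r^*=\Xv\beta-\yv$ and $\tau^2=KT^2$. On the set $S$ of sampled validation rows we can generate $r_i+\tau Z_i$ with independent $Z_i$. The estimate for this instance is
\[\frac1{qm}\sum_{i\in S}\big((r_i+\tau Z_i)^2-\tau^2\big)=\frac1{qm}\sum_{i\in S}\Big[r_i^{*2}+(r_i^2-r_i^{*2})+\big(2\tau r_iZ_i+\tau^2(Z_i^2-1)\big)\Big].\]
The first term has mean $\ell(\lambda,P)$ and variance at most $K/(qm)$. The second has expected absolute value $O(K^{3-C})$, by \eqref{eq:iter} and Cauchy--Schwarz. The third has mean zero and variance $O(K\tau^4/(qm))$. The average $\hat L(\lambda)$ over the instances therefore has expected error
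\[O\big(K^{3-C}+\tau^2\sqrt{K/(qmN)}\big).\]
This is $O(K^{3-C})$ under the assumption on $Nm$. By \eqref{eq:lip} it suffices to be accurate on a grid of $K^{O(1)}$ points, where the exponent does not depend on $C$. Markov's inequality and a union bound finish the proof when $C$ is large.
\end{proof}

\noindent\emph{Discussion and applications.} If the instances are drawn from $\cD$ and also $N\ge K^{O(1)}$, then the minimizer of $\hat L$ is $O(1/K)$-optimal for $L_\cD$ with high probability. So a number of instances that depends only on $K$ and $q$ always suffices. With $N=1$, the theorem tunes a single dataset from a fraction $q=1/\log^{(h)}m$ of its examples, where $\log^{(h)}$ is the $h$-fold logarithm.

\subsection{Lower bound}
One might expect the tower to be an artifact of the proof, at least when $q$ is close to one. It is not.

\begin{theorem}\label{thm:lower}
For every $q\in(0,1)$ there is $c>0$ such that the following holds for all large $K$. There is a size $m\ge\tower(\lfloor c\log^{1/3}K\rfloor)$ at which every $\frac15$-accurate tuner for $K$-regular instances needs at least $\exp(m^{1/4})$ subsampled instances.
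\end{theorem}
\begin{sketch}
We hide a bit $z$ in the training labels, and arrange that the loss is close to $(\lambda_1-1-z)^2$. To share a vector of secrets, we add a random integer to each secret, apply a Hadamard transform, and add a little band-limited noise. Out of $d$ shares, any $\eta\sqrt d$ are independent of the secrets. Yet an inverse transform and a triangle wave recover the secrets to accuracy about $\eta$. We apply this scheme $h$ times, and each application makes the leakage probability exponentially smaller. The final shares are written as pulses that are detectable at the noise level of the full data, but not at that of the subsample. The decoder is a soft-threshold network of depth $h+3$, which the ElasticNet evaluates on a $2^{O(h^3)}$-regular instance. Appendix \ref{app:lower} gives the full proof.
\end{sketch}

\section{Extension to Instances with I.I.D.\ Examples}\label{sec:iid}
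Theorem \ref{thm:lower} chooses the validation set separately from the training set, as the model of \cite{BKST22} permits. We now turn to the standard statistical setting. A \emph{task} is a distribution on pairs $(x,y)$ with $\|x\|\le1$ and $|y|\le1$, in dimension $p\le m^2$. An \emph{i.i.d.\ instance} is formed by drawing a random task, and then drawing $m$ training examples and one validation example from it. Thus $L_\cD(\lambda)$ is the expected test error after training on $m$ examples. We do not assume regularity.

\begin{theorem}\label{thm:iid}
For every $q\in(0,1)$ there are $\epsilon,c>0$ such that, for all large $m$, every $\epsilon$-accurate tuner for i.i.d.\ instances needs at least $\exp(m^c)$ subsampled instances.
\end{theorem}
\begin{sketch}
Rare examples reveal coordinates of codewords, each of which encodes a symbol. The code rate is chosen so that $m$ examples determine the symbols, while $qm$ examples expose very few of them. There is one feature per codeword, and the $\ell_1$ penalty selects the correct ones. A quadratic term in the training loss suppresses these features if the symbols often repeat. So a small $\lambda_1$ helps when the symbols are distinct, and does not help when they come from a small range. A few exposed symbols cannot tell the two cases apart. Appendix \ref{app:iid} gives the full proof.
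\end{sketch}

\begin{remark}
For $q=1$, $O(\epsilon^{-2}\log(m/\epsilon))$ instances suffice. By strong convexity, each leave-one-out residual on the $m+1$ examples is at most twice the corresponding training residual. So the leave-one-out error is an unbiased estimate of $L_\cD(\lambda)$ with values in $[0,4]$, and \eqref{eq:lip} allows a grid of size $(m/\epsilon)^{O(1)}$. In contrast, for any fixed $k$, the proof of Theorem \ref{thm:iid} gives two distributions with no common $\epsilon$-optimal $\lambda$ whose expected $k$-fold cross-validation curves agree to within $\exp(-m^{\Omega(1)})$.
\end{remark}

\section{Conclusions and Future Work}
Regular ElasticNet instances can be tuned from an arbitrarily small fraction of their examples, but the worst-case cost is of tower type as soon as any fixed fraction is withheld. We have not determined the height of the tower, which lies between $\Omega(\log^{1/3}K)$ and $O(K\log K)$. We also do not know whether a tower is needed for instances that are both regular and i.i.d., since the tasks in Theorem \ref{thm:iid} are ill-conditioned and have rare examples with large residuals. Finally, our hard instances are highly structured. It would be useful to find checkable conditions on the design under which subsampling costs only a polynomial factor.

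\appendix
\section{Band-limited noise and proof of Lemma \ref{lem:kernel}}\label{app:kernel}
Following \cite{Ing34}, let $g$ be proportional to $\prod_{j\ge1}(\sin(a_jx)/(a_jx))^2$ with $a_j=1/(4j^2)$. Since $2\sum_ja_j<1$, the transform $\hat g$ is supported in $[-1,1]$. For large $|x|$, there are $\Omega(\sqrt{|x|})$ factors below $1/e$. This gives the decay of $g$, and hence the smoothness of $\hat g$.

\begin{proof}[Proof of Lemma \ref{lem:kernel}]
Let $k$ be the real function with Fourier transform $\hat k(\omega)=\hat g(\eta\omega)e^{T^2\omega^2/2}$. Then $\E k(\hat u-s)$ is the density of $u+\eta\zeta$ at $s$. Also
\[\|k\|_1\le C(\|\hat k\|_2+\|\hat k'\|_2)\le\exp(O(T^2/\eta^2)).\]
Let $n$ and $f$ be the densities of $T'Z$ and $\eta\xi+T'Z$. Define the density of $Q(\hat u)$ at $t$ to be
\[\frac1q\Big[f(t)-(1-q)n(t)+\int k(\hat u-s)\big(f(t-\phi(s))-f(t)\big)\,ds\Big].\]
This integrates to one, and averaging over $\hat u$ gives the claimed identity. It remains to prove that it is nonnegative.

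By Jensen's inequality, $f(t)=n(t)\,\E e^{(2t\eta\xi-\eta^2\xi^2)/(2T'^2)}\ge n(t)e^{-\eta^2/(2T'^2)}\ge(1-q/2)n(t)$. Hence $f-(1-q)n\ge qf/2$.

Next let $\psi$ be the density of $\eta\xi$, and let $R=T'/\eta\ge1$. The inequality $1+a^2\le2(1+b^2)(1+(a-b)^2)$ shows that $\psi(t-T'z)$ and $\psi(t)$ are within a factor $4(1+R^2z^2)^2$ of each other. So the weight $w(z)=\psi(t-T'z)/f(t)$ satisfies $\E w(Z)=1$ and $w(z)\le CR^8(1+z^2)^2$. Gaussian integration by parts and H\"older's inequality give
\[\frac{|f'(t)|}{f(t)}\le\frac{\E[|Z|w(Z)]}{T'}\le\frac{(\E[Z^{16}w(Z)])^{1/16}}{T'}=O\Big(\frac1{\sqrt{\eta T'}}\Big).\]
If $C_0$ is large, it follows that $|f(t-a)-f(t)|\le qf(t)/(2\|k\|_1)$ whenever $|a|\le B$. The integral is therefore at most $qf(t)/2$ in absolute value.
\end{proof}

\section{Lemmas and proof details for Section \ref{sec:main}}\label{app:lower}
We prove Theorem \ref{thm:lower}. Implicit constants may depend on $q$. Let $h$ be a large integer, and set $\eta=2^{-h^2}$ and $B=h^6$.

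\subsection{A secret sharing scheme}
For $s\in[0,\frac12]$, let $\pi_s$ give mass $g(v)$ to each $v\in s+\mathbb Z$. By Poisson summation,
\[\sum_{v\in s+\mathbb Z}g(v)e^{i\omega v}=\sum_{j\in\mathbb Z}\hat g(\omega+2\pi j)e^{-2\pi ijs}=\hat g(\omega)\qquad\text{for }|\omega|\le1.\]
So $\pi_s$ is a centered probability distribution whose characteristic function on $[-1,1]$ does not depend on $s$. A draw $v\sim\pi_s$ determines $s={\rm dist}(v,\mathbb Z)$.

Let $d$ be a power of two, and let $H$ be the orthogonal Hadamard matrix, with entries $\pm d^{-1/2}$. Given secrets $s\in[0,\frac12]^d$, draw $v_j\sim\pi_{s_j}$ independently. Put $w=Hv+\eta\zeta$, where $\zeta$ has independent coordinates. The \emph{shares} are $\frac14+\clip_B(w)/(4B)\in[0,\frac12]^d$.

\begin{lemma}\label{lem:share}
The joint law of any $\eta\sqrt d$ or fewer shares does not depend on $s$. Moreover $\E[v_j^2\,\I\{|v_j|>B\}]\le\eta^2$ and $\E(|w_i|-B)_+^2\le\eta^2$.
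\end{lemma}
\begin{proof}
Let $\omega$ be supported on at most $\eta\sqrt d$ coordinates. Then
\[\E e^{i\langle\omega,w\rangle}=\prod_j\hat\pi_{s_j}((H^\top\omega)_j)\prod_i\hat g(\eta\omega_i).\]
This vanishes unless $\|\omega\|_\infty\le1/\eta$. In that case $\|H^\top\omega\|_\infty\le1$, so the value does not depend on $s$.

The decay of $g$ bounds the $L^k$ norms of $v_j$ and $\zeta_i$ by $O(k^2)$. The Marcinkiewicz--Zygmund inequality then bounds that of $w_i$ by $O(k^{5/2})$. Taking $k=4h^2$, both expectations are at most $B^2(O(h^5)/B)^k\le\eta^2$.
\end{proof}

We now iterate. Set $q_0=\eta^3$, and for $j=1,\dots,h$ set
\[k_j=\eta^2/(8q_{j-1}),\qquad d_j=(k_j/\eta)^2,\qquad q_j=2^{-k_j}.\]
All of these are powers of two. Since $k_{j+1}\ge2^{k_j/2}$ and $k_1$ is large, $k_h\ge\tower(h)$. Let $\mathcal I=[d_1]\times\dots\times[d_h]$ and $D=|\mathcal I|$. For a bit $z$, let $s^{(h)}$ be the array on $\mathcal I$ with all entries $z/2$. Obtain $s^{(j-1)}$ from $s^{(j)}$ by sharing each line along axis $j$, independently.

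\begin{lemma}\label{lem:tower}
Reveal each entry of $s^{(0)}$ independently with probability $q_0$. The laws of the observation for $z=0$ and $z=1$ are within total variation distance $q_h$.
\end{lemma}
\begin{proof}
We claim that the observation can be generated from the entries of $s^{(j)}$ on $[d_1]\times\dots\times[d_j]\times R_j$, where $R_j$ contains each tuple $(i_{j+1},\dots,i_h)$ independently with probability at most $q_j$. This holds for $j=0$. Given $R_{j-1}$, put a tuple in $R_j$ if more than $k_j=\eta\sqrt{d_j}$ of its $d_j$ extensions lie in $R_{j-1}$. These events are independent, with probability at most $(ed_jq_{j-1}/k_j)^{k_j}=(e/8)^{k_j}\le q_j$. For any other tuple, Lemma \ref{lem:share} lets us generate the revealed shares on its lines without knowing their secrets. This proves the claim. At $j=h$, nothing is revealed with probability at least $1-q_h$.
\end{proof}

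\subsection{Pulses}
Let $T=q^{-1/4}$, fix constants $1<a_0<a_1<T$, and let $R=\eta^{-C_1}$ for a large integer $C_1$. Round each entry $s$ of $s^{(0)}$ to a multiple of $\eta$. There are at most $1/\eta$ possible values, and we allot a group of $R$ coordinates to each. Encode $s$ by a vector $\mu$ that is zero except at one uniformly random coordinate of its group, where it equals $a_1\sqrt{2\ln R}$. Let ${\rm ramp}(x)$ be the projection of $x-a_0\sqrt{2\ln R}$ onto $[0,1]$.

\begin{lemma}\label{lem:pulse}
(a) Sum ${\rm ramp}(\mu_i+Z_i)$ over all coordinates $i$, weighting each by the value of its group. The result estimates $s$ with root mean square error $O(\eta)$.
(b) The vector $\mu+TZ$ can be generated from an observation that reveals $s$ with probability $q_0$, and reveals nothing otherwise.
\end{lemma}
\begin{proof}
(a) The zero coordinates have nonzero ramp independently, and the expected number that do is at most $\eta^{-1}R^{1-a_0^2}$. The pulse has ramp below one with probability $R^{-\Omega(1)}$. Both quantities are at most $\eta^2$ when $C_1$ is large.

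(b) Let $a=(a_1/T)\sqrt{2\ln R}$. The likelihood ratio against pure noise is $\mathcal L=R^{-1}\sum_{i\le R}e^{aZ_i-a^2/2}$. Fix $r\in(1,2]$ with $r(a_1/T)^2<1$. The von Bahr--Esseen inequality says that $\E|\sum U_i|^r\le2\sum\E|U_i|^r$ for independent centered $U_i$. It gives
\[\E|\mathcal L-1|^r\le8R^{1-r}e^{r(r-1)a^2/2}=R^{-\Omega(1)}.\]
So the pointwise minimum of the at most $1/\eta$ possible densities has mass at least $1-\eta^{-1}R^{-\Omega(1)}\ge1-q_0$. When nothing is revealed, we sample from this common part.
\end{proof}

\subsection{Decoding by the ElasticNet}
Let $\theta=\lambda_1/2\in[\frac12,1]$. A \emph{network} is a system $u=\soft_\theta(Wu+b)$, where the units are arranged in layers and $W$ is strictly block lower triangular. Neither $W$ nor $b$ may depend on $\lambda$.

Layer 0 has one \emph{clock} unit for each $i\in\mathcal I$, with bias 2 and hence value $2-\theta$. Using a clock, a later unit can compute $\rho(a)=\soft_\theta(a+\theta)$. This function is 1-Lipschitz, and equals $a_+$ for $a\ge-1$. Now consider a 1-Lipschitz function with $J$ linear pieces on $[-A,A]$, whose left endpoints are $t_1,\dots,t_J$. On that interval it equals a constant plus
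\[\sum_{l=1}^J2Ac_l\,\rho\Big(\frac{x-t_l}{2A}\Big),\qquad|c_l|\le2.\]
This expression is $2J$-Lipschitz on all of $\R$. We build the remaining layers from it, each unit using the clock of its own position in $\mathcal I$.
\begin{itemize}
\item Layer 1 computes the identity on $[-R,R]$, with one unit for each pulse coordinate. The input $(\mu_i+Z_i)/(2R)$ is part of that unit's bias. No other bias is random.
\item Layer 2 computes the ramps on $[-R,R]$. The weighted sums of Lemma \ref{lem:pulse}(a) form an array $\hat s^{(0)}$.
\item Layer $j+2$, for $j\in[h]$, applies $H^\top$ along axis $j$ to $4B\hat s^{(j-1)}-B$. It then computes ${\rm dist}(\cdot,\mathbb Z)$ on $[-B,B]$. The result $\hat s^{(j)}$ is a linear function of the units of this layer.
\end{itemize}
Let $e_j^2=\E\|\hat s^{(j)}-s^{(j)}\|^2/D$. Inputs outside $[-R,R]$ contribute only a Gaussian tail, so $e_0=O(\eta)$ by Lemma \ref{lem:pulse}(a). By Lemma \ref{lem:share} and the orthogonality of $H$, we have $e_j\le h^{O(1)}(e_{j-1}+\eta)$. Therefore $e_h\le h^{O(h)}\eta=o(1)$ as $h\to\infty$.

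The network has $M\le\eta^{-O(1)}D$ units, and $\E\|b\|^2\le\eta^{-O(1)}D$. Let $w_l$ be the norm of the rows of $W$ in layer $l$. Then $w_l\le\eta^{-O(1)}$ for $l\le3$, and $w_l\le h^{O(1)}$ for later layers. So $\Gamma=(h+3)\prod_l(1+w_l)$ satisfies $\|W\|\le\Gamma\le\eta^{-O(1)}$. Let $u^\circ$ be the output of the network. Induction over the layers shows that $\|u^\circ\|\le\Gamma\|b\|$, and that adding a vector $e$ to $b$ changes the output by at most $\Gamma\|e\|$.

Let $\delta=\eta^{C_2}$ for a large constant $C_2$. Let $A$ be the diagonal matrix with entries $\delta^{l+1}$ on layer $l$, and define
\[X_0=A^{1/2}(I-W)A^{-1},\qquad y_0=A^{1/2}b.\]

\begin{lemma}\label{lem:net}
For all $\lambda\in\Lambda$, the ElasticNet fit on $(X_0,y_0)$ satisfies $\|A^{-1}\hat\beta_\lambda-u^\circ\|=O(\delta\Gamma^4)\|b\|$.
\end{lemma}
\begin{proof}
Put $u=A^{-1}\hat\beta_\lambda$ and $r=(I-W)u-b$. The objective is $\|A^{1/2}r\|^2+\lambda_1\|Au\|_1+\lambda_2\|Au\|^2$. Its optimality conditions, multiplied by $A^{-1}$, read
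\[u=\soft_\theta(Wu+b+e),\qquad e=A^{-1}W^\top Ar-\lambda_2Au.\]
The $k$-th block superdiagonal of $A^{-1}W^\top A$ has norm at most $\delta^k\|W\|$, and only $k\ge1$ occurs. Hence $\|e\|=O(\delta\Gamma^2)(\|u\|+\|b\|)$. Combine this with $\|u-u^\circ\|\le\Gamma\|e\|$ and $\|u^\circ\|\le\Gamma\|b\|$. The term in $\|u-u^\circ\|$ on the right can be absorbed, since $\delta\Gamma^3$ is small.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
Let $m=2^{h^3}D$. Then $M=o(m)$, and $\tower(h)\le m\le k_h^3$ for large $h$.

\emph{The instance.} Split the rows of $(X_0,y_0)$ into those of layer 1 and the rest. Pad each group to $m/2$ rows with zero features. The labels of layer 1 contain independent Gaussian noise of standard deviation $\sigma=\delta/(2R)$, and we give the padding of that group independent noise of the same size. The other padding has label zero.

For each $i\in\mathcal I$, create $m/D$ validation rows with label 3. Their prediction is twice the sum of the $i$-th clock and $\hat s_i^{(h)}$, both read linearly from $A^{-1}\beta$. Finally, multiply each training group and the validation set on the left by independent Haar orthogonal matrices. These rotations change neither the fit nor the loss.

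\emph{The loss.} With exact decoding, every unrotated validation residual would be $3-2(2-\theta)-z=\lambda_1-1-z$. By Lemma \ref{lem:net} and the bound on $e_h$, the actual residuals differ from this by $o(1)$ in root mean square. So the expected loss is $(\lambda_1-1-z)^2+o(1)$, uniformly on $\Lambda$.

\emph{Regularity.} Both design matrices have norm $2^{O(h^3)}$. Except with probability $e^{-\Omega(m)}$, the labels have norm at most $2^{O(h^3)}\sqrt m$, and by \eqref{eq:lip} so do all residual vectors. For a fixed vector $r\in\R^n$ and a Haar matrix $U$, concentration on the sphere gives $\|Ur\|_4^4=O(\|r\|^4/n)$ except with probability $e^{-\Omega(\sqrt n)}$. Apply this to the three rotations on a grid in $\Lambda$ of spacing $m^{-2}$, and extend to $\Lambda$ by \eqref{eq:lip}. The instance is thus $2^{O(h^3)}$-regular except with probability $e^{-\Omega(\sqrt m)}$. In the exceptional case, replace it by the all-zero instance. This changes the expected loss by $o(1)$.

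Call the resulting distribution $\cD_z$. No $\lambda$ is $\frac15$-optimal for both $\cD_0$ and $\cD_1$.

\emph{Indistinguishability.} Consider the instance before this replacement, and reveal all three rotations. Let $\mu$ now denote the concatenation of all the pulse vectors. Only the labels of the first group depend on $z$. Up to a known shift and the factor $\sigma$, the sampled ones are $U_S\mu+Z$. Here $U_S$ is a submatrix of a Haar matrix, with the sampled rows and at most $M$ columns.

Write these columns of the Haar matrix as $G(G^\top G)^{-1/2}$ with $G$ Gaussian. Since $M=o(m)$, the standard bounds on extreme singular values give $\|U_S\|\le q^{1/4}=1/T$ except with probability $e^{-\Omega(m)}$. On this event, $U_S\mu+Z$ can be generated from $\mu+TZ$ by applying $U_S$ and adding noise. By Lemmas \ref{lem:pulse}(b) and \ref{lem:tower}, the subsamples of $\cD_0$ and $\cD_1$ are within distance
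\[2^{-k_h}+e^{-\Omega(\sqrt m)}=e^{-\Omega(m^{1/3})}.\]
Taking $h=\lfloor c\log^{1/3}K\rfloor$ and applying the two-point method completes the proof. \qed

\section{Lemmas and proof details for Section \ref{sec:iid}}\label{app:iid}
We prove Theorem \ref{thm:iid}. Notation is local to this appendix, and $o(1)$ terms vanish as $m\to\infty$, uniformly on $\Lambda$.

Let $q_1=1-e^{-\sqrt q}$, $q_2=1-e^{-1}$ and $\kappa_0=(q_2-q_1)/4>0$. Choose $\kappa\in(0,\frac1{10})$ with binary entropy $H(\kappa)<\kappa_0$, and put $\alpha=\kappa/200$. A constant $\eta\in(0,\frac1{10})$ will be chosen last. Set
\[D=\lfloor\tfrac1{10}\log_2m\rfloor,\quad r=\lceil(q_1+\kappa_0)D\rceil,\quad r'=\lceil\kappa_0D\rceil,\quad d=\lfloor2^{\kappa_0^2D/4}\rfloor,\quad\omega=2dD.\]
Let $V=\mathbb F_2^r\times\mathbb F_2^{r'}$, and call the second component $a(v)$ of $v\in V$ its \emph{symbol}. For large $m$, both $|V|$ and $\omega$ are at most $m^{1/10}$.

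Let $J\sim{\rm Poisson}(1)$, $w(t)=t/(1+2t)$, and $\Delta(\lambda_2)=\E[w(\lambda_2+J)-w(\lambda_2)]$. The function $\Delta$ is decreasing. On $[1,2]$ we have $w(t+1)-w(t)\ge1/35$, and so $\Delta>0.018$. Put $\nu=\Delta(1)-\alpha$.

\subsection{The coding task}
For each \emph{block} $b\in[d]$ and each $i\in[D]$, draw a uniform $\phi_{bi}\in V$, and let $\chi_{bi}(v)=(-1)^{\langle\phi_{bi},v\rangle}$. Each block has a secret $v_b\in V$. Put $\sigma_{bi}=\chi_{bi}(v_b)$.

There is one feature for each triple $(b,i,\sigma)$ with $\sigma=\pm1$. We write its coefficient as $\sqrt{m/\omega}\,z_{bi\sigma}$. There are also $m$ identical features for each pair $(b,v)$. By strict convexity they receive equal coefficients, which we write as $\nu g_{bv}/d$. Let
\[u_{bi}=\sum_v\chi_{bi}(v)g_{bv},\qquad G_a=\sum_b\sum_{v:\,a(v)=a}g_{bv}.\]
We specify the examples by their predictions.
\begin{center}
\begin{tabular}{llll}
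type&probability of each&prediction&label\\\hline
main $(b,i,\sigma)$&$1/(2\omega)$&$z_{bi\sigma}+\sigma u_{bi}$&1\\
symbol $a$&$2^{-r'}/4$&$2\sqrt{2^{r'}/d}\;G_a$&0\\
rare $(b,i)$&$1/m$&$\sqrt{m/\omega}\;z_{bi\sigma_{bi}}$&0
\end{tabular}
\end{center}
The remaining mass is on $(0,0)$. Rare examples have norm one, and the others have squared norm $O((\omega+|V|d^2)/m)=o(1)$. There are at most $m^2$ features. Only the rare examples depend on the secrets.

Define
\[\rho_+=\E\frac{2(\lambda_2+J)^2+1}{(1+2(\lambda_2+J))^2},\qquad\rho_-=\frac{2\lambda_2^2}{(1+2\lambda_2)^2},\qquad\bar\rho(\lambda_2)=\frac{\rho_++\rho_-}2.\]
Differentiation shows that $\bar\rho$ is nondecreasing on $[1,2]$, and clearly $\bar\rho\le\frac12$.

\begin{lemma}\label{lem:code}
Fix the secrets, and let $\mathcal R(\lambda)$ be the test error, averaged over $\phi$ and the training set. Then $\mathcal R\le1$ for large $m$, and:
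\begin{itemize}
\item[(i)] $\mathcal R(\lambda)=\bar\rho(\lambda_2)+o(1)$ if $\lambda_1\ge3/2$;
\item[(ii)] $\mathcal R(\lambda)=\bar\rho(\lambda_2)+O(\sqrt\eta)+o(1)$ on all of $\Lambda$ if the secrets use at most $\eta d$ symbols;
\item[(iii)] $\mathcal R(1,1)\le\bar\rho(1)-\alpha/100+o(1)$ if their symbols are distinct.
\end{itemize}
\end{lemma}
\begin{proof}
\emph{An ideal objective.} Let $J_{bi}$ count the rare examples $(b,i)$ in the training set. Put $t_{bi\sigma}=\lambda_2+J_{bi}\I\{\sigma=\sigma_{bi}\}$ and $\tau=\nu\lambda_1$, and define
\[F(z,g)=\frac1\omega\sum_{b,i,\sigma}\Big[\tfrac12(1-z_{bi\sigma}-\sigma u_{bi})^2+t_{bi\sigma}z_{bi\sigma}^2\Big]+\frac1d\sum_aG_a^2+\frac\tau d\|g\|_1 .\]
The test error $\mathcal T(z,g)$ is the same expression with $t_{bi\sigma}$ replaced by $\I\{\sigma=\sigma_{bi}\}$ and the last term removed. Thus $F-\mathcal T$ is nonnegative and convex, and $\mathcal T$ is the squared norm of an affine map.

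All main and symbol counts are within a factor $1\pm m^{-1/4}$ of their means, except with probability $\exp(-m^{1/3})$. The exceptional event is negligible, since $\mathcal T\le(1+\sqrt m)^2$ at the fit. Outside it, the training objective divided by $m$ equals
\[(1\pm o(1))F+\lambda_1\|z\|_1/\sqrt{m\omega}+\lambda_2\nu^2\|g\|^2/d^2.\]
Comparing with zero shows that the fit has $\mathcal T\le F\le\frac12+o(1)$, so $\mathcal R\le1$.

Below we exhibit a point with $F\le\min F+\iota+o(1)$, at which the last two terms are $o(1)$. The fit then satisfies the same bound on $F$. Evaluating $F$ at the midpoint of the two shows that their affine images are at squared distance at most $4\iota+o(1)$. So their test errors differ by $O(\sqrt\iota)+o(1)$.

\emph{Typical blocks.} Call a block typical if two conditions hold. First, the empirical law of its counts $J_{bi}$ is within $o(1)$ of Poisson(1) in total variation. Second, for each $v\ne0$, the sign $\chi_{bi}(v)$ takes each value on at least $\kappa D$ indices $i$ with $J_{bi}\ge1$. The first condition holds with probability $1-o(1)$, and it gives at least $(q_2-\kappa_0)D$ indices with $J_{bi}\ge1$. The signs are uniform and independent of the counts, and $|V|\le4\cdot2^{(q_2-2\kappa_0)D}$. So a union bound shows that the second condition then fails with probability at most $8\cdot2^{(H(\kappa)-\kappa_0)D}$. By Markov's inequality we may assume that all but $o(d)$ blocks are typical.

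\emph{Eliminating $z$.} The minimum of $\frac12(c-z)^2+tz^2$ is $c^2w(t)$, attained at $z=c/(1+2t)$. Hence $f(g)=\min_zF(z,g)$ equals $\frac1d[\sum_bQ_b+\sum_aG_a^2+\tau\|g\|_1]$, where
\[Q_b=\frac1{2D}\sum_i\big[w_{bi}(1-\sigma_{bi}u_{bi})^2+w_0(1+\sigma_{bi}u_{bi})^2\big],\quad w_{bi}=w(\lambda_2+J_{bi}),\quad w_0=w(\lambda_2).\]
Our candidate $g^\circ$ equals $\gamma\in[0,\alpha]$ at each pair $(b,v_b)$, and is zero elsewhere. At this point
\[\frac{\partial Q_b}{\partial g_{bv}}=\frac1D\sum_i\big[-(w_{bi}-w_0)+\gamma(w_{bi}+w_0)\big]\chi_{bi}(v+v_b).\]
Let $W=\E[w(\lambda_2+J)+w_0]\le1$. In a typical block this derivative is $-\Delta+\gamma W+o(1)$ for $v=v_b$. For $v\neq v_b$ its absolute value is at most $\Delta-2\kappa/35+\gamma+o(1)$, which is below $\Delta-11\alpha+\gamma$.

Bound each typical $Q_b$ below by its tangent at $g^\circ$, and each other $Q_b$ by zero. For a number $\mu\in[0,1]$, bound $G_a^2$ below by $\mu G_a-\mu^2/4$ if the secrets use $a$, and by zero otherwise. This gives
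\begin{equation}\label{eq:cert}
f(g)-f(g^\circ)\ge\frac1d\sum_{b,v}\big[c_{bv}(g_{bv}-g_{bv}^\circ)+\tau(|g_{bv}|-|g_{bv}^\circ|)\big]-\iota-o(1).
\end{equation}
Here $c_{bv}$ is the derivative above (or zero in an atypical block), plus $\mu$ if $a(v)$ is used. The number $\iota$ is the slack in the bounds on $G_a^2$ at $g^\circ$, divided by $d$.

In case (i), take $\gamma=\mu=0$, so $\iota=0$. Since $\tau\ge\Delta(1)+\alpha$, all $|c_{bv}|\le\tau$, and the sum in \eqref{eq:cert} is nonnegative.

In case (ii), take $\gamma=0$ and $\mu=2\alpha$, so $\iota\le\eta$. Then all $|c_{bv}|\le\Delta-2\alpha+o(1)\le\tau$, and again the sum is nonnegative.

In case (iii), take $\gamma=\alpha/(W+2)\in[\alpha/3,\alpha/2]$ and $\mu=2\gamma$, so $\iota=0$. Then $c_{bv_b}=-\tau+o(1)$ in typical blocks, and $|c_{bv}|\le\tau$ for all other pairs. So the right side of \eqref{eq:cert} is at least $-o(1)(1+\|g\|_1/d)$. At the minimizer of $f$ we have $\|g\|_1/d\le f(0)/\tau=O(1)$, so this is $-o(1)$.

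In all three cases, the test error at $g^\circ$ with its optimal $z$ is
\[\tfrac12\rho_+(1-\gamma)^2+\tfrac12\rho_-(1+\gamma)^2+\gamma^2+o(1)=\bar\rho-(\rho_+-\rho_-)\gamma+(\bar\rho+1)\gamma^2+o(1).\]
This proves (i) and (ii). At $\lambda_2=1$, Jensen's inequality gives $\rho_+-\rho_-\ge\E(3+2J)^{-2}\ge1/25$. So the error is below $\bar\rho(1)$ by at least $\gamma/30-o(1)$, which proves (iii).
\end{proof}

\subsection{Hiding the symbols}
\begin{lemma}\label{lem:symbols}
There are $k=m^{\Omega(1)}$ and two laws for the $d$ symbols that agree on every $k$ blocks. Under the first, the symbols are distinct with probability at least $1-4\eta-o(1)$. Under the second, at most $\eta d$ symbols are used.
\end{lemma}
\begin{proof}
For a positive integer $s$, let $M_{1/s}$ draw $s$ independent uniform symbols, and let each block pick one of them at random. Let $M_0$ give the blocks independent uniform symbols. These are distinct with probability $1-o(1)$, since $d^2=o(2^{r'})$. Under $M_x$, the picks of $k$ given blocks form a given partition into $j$ parts with probability $x^{k-j}\prod_{i<j}(1-ix)$. So the marginals on $k$ blocks are polynomials in $x$ of degree less than $k$.

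Let $s_*=\lfloor\eta d\rfloor$ and $k=\lfloor(\eta s_*)^{1/3}\rfloor$. Define $s_k=1$ and $s_j=\lceil s_{j+1}(j+1)^2/j^2\rceil$. Then $j^2s_j$ is nonincreasing, and $s_1\le k^3$. Take the $k+2$ nodes $0$, $x_*=1/s_*$ and $x_j=1/s_j$, so that $x_*\le\eta x_j/j^2$. The divided-difference weights $c_x=\prod_{x'\ne x}(x'-x)^{-1}$ annihilate polynomials of degree at most $k$. We have $c_0>0$ and
\[\frac{|c_{x_j}|}{c_0}=\frac{x_*}{x_j-x_*}\prod_{i\ne j}\Big|1-\frac{x_j}{x_i}\Big|^{-1}\le\frac\eta{j^2-\eta}\prod_{i\ne j}\Big|1-\frac{j^2}{i^2}\Big|^{-1}=\frac\eta{j^2-\eta}\cdot\frac{2\,k!^2}{(k+j)!(k-j)!}.\]
The last fraction is at most 2, so these ratios sum to at most $4\eta$. Also $c_{x_*}<0$. The normalized positive and negative parts of $(c_x)$ give two mixtures of the $M_x$ with equal marginals on $k$ blocks. The first puts mass at least $1-4\eta$ on $x=0$. The second is supported on $x\ge1/s_*$.
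\end{proof}

Draw the symbols from one of these two laws, and draw the first components of the secrets independently and uniformly.

\begin{lemma}\label{lem:hide}
The subsamples of the two resulting instance distributions are within total variation distance $2^{-k}+e^{-\Omega(m)}$.
\end{lemma}
\begin{proof}
Except with probability $e^{-\Omega(m)}$, a subsample can be extracted from a Poisson$(\sqrt q\,m)$ number of examples. Reveal such a sample, together with $\phi$. Each rare example $(b,i)$ appears independently with probability $q_1$. The secrets affect the sample only through the signs $\sigma_{bi}$ of those that appear.

Call a block \emph{exposed} if the first components of its vectors $\phi_{bi}$, over the indices $i$ that appear, are linearly dependent. Hoeffding's inequality bounds the chance that more than $(q_1+\kappa_0/2)D$ indices appear, and $n$ random vectors in $\mathbb F_2^r$ are dependent with probability at most $2^{n-r}$. So blocks are exposed independently, with probability at most $e^{-\kappa_0^2D/2}+2^{-\kappa_0D/2}\le1/(2d)$. Hence more than $k$ blocks are exposed with probability at most $2^{-k}$. In a block that is not exposed, the observed signs are uniform whatever the symbol. On at most $k$ exposed blocks, the symbols have the same law in both cases.
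\end{proof}

\subsection{Proof of Theorem \ref{thm:iid}}
We add a \emph{noise task}, in which $x$ is a uniform standard basis vector of $\R^m$ and $y$ is an independent random sign. Its expected test error is $1+e(\lambda)$, where
\[e(\lambda)=\E\frac{(|Y|-\lambda_1/2)_+^2}{(J'+\lambda_2)^2}\in[0,1].\]
Here $J'\sim{\rm Bin}(m,1/m)$, and $Y$ is a sum of $J'$ random signs. The integrand is nonincreasing in $\lambda_1$. The event $J'=1$ alone shows that $e(\lambda)-e(2,\lambda_2)\ge1/400$ whenever $\lambda_1\le3/2$.

Let $\cD_0$ and $\cD_1$ use the noise task with probability $\alpha/400$. Otherwise they use the coding task, with the first and the second law of Lemma \ref{lem:symbols} respectively.

Under $\cD_0$, compare any $\lambda$ having $\lambda_1\ge3/2$ with $(1,1)$. By parts (i) and (iii) of Lemma \ref{lem:code} and the monotonicity of $\bar\rho$, its excess loss is at least
\[(1-\alpha/400)(\alpha/100-4\eta)-\alpha/400-o(1).\]
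Under $\cD_1$, compare any $\lambda$ having $\lambda_1\le3/2$ with $(2,\lambda_2)$. By part (ii), its excess loss is at least
\[\alpha/400^2-O(\sqrt\eta)-o(1).\]
For a small enough constant $\eta$ and large $m$, both bounds exceed $\epsilon=\alpha/10^6$. So no $\lambda$ is $\epsilon$-optimal for both distributions. Lemma \ref{lem:hide} and the two-point method give $N\ge\exp(m^{\Omega(1)})$. \qed
\end{document}
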